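# Small-world antiferromagnets: lower critical dimension and replica symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an Ising antiferromagnet on a $d$-dimensional lattice and a density $c$ of random short-cuts with bounded couplings, we ask "when does Néel order survive" and "what takes its place". It has been stated that it never survives. We prove that the answer depends on the dimension. For $d\le2$, at any positive temperature and for any finite-range pair interaction, every $c>0$ removes all order with nonzero wave vector, provided the short-cut couplings are not restricted to finitely many ferromagnetic values. For $d\ge3$ and nearest-neighbour interaction, Néel order survives at low temperature and small $c$, whatever the law of the short-cut couplings. If this law is symmetric, the order survives for small $c$ at every temperature below the pure Néel point. For nearest-neighbour interaction and a symmetric law we also prove that the replica-symmetric formula for the free energy fails, and that the squared overlap fluctuates for a positive fraction of volumes. This happens for every $c>0$ at and below the Néel point in $d=2$, and in an interval of temperatures above it in $d=2,3,4$.

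## 1. Introduction

Since the work of Watts and Strogatz [1], much attention has gone to the way a few random long-range links change the order of a lattice. Ferromagnetic short-cuts strengthen a ferromagnet [2]. In an antiferromagnet a short-cut does not respect the two sublattices, and about half of the short-cuts are frustrated in a Néel state.

Ostilli and Mendes [3] proposed effective equations for small worlds with arbitrary short-range couplings. They stated that antiferromagnetic order inside a community is impossible once disorder is present. Their supporting reference is a simulation by Herrero [4], who found a spin-glass phase on rewired square lattices. They also left open the description of the model outside the paramagnetic region.

These issues recall the Imry–Ma argument [5]. Random fields destroy Ising order for $d\le2$ [6,7], while weak ones preserve it for $d\ge3$ [8,9,10]. Those theorems do not apply here, since they concern short-range systems with externally prescribed disorder. The field exerted by a short-cut comes from another spin of the same system, and the model has neither monotonicity nor finite range. For a lattice coupled to a dense spin glass, Comets, Guerra and Toninelli [11] treated high temperatures and raised the problem of replica symmetry breaking.

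We show that the lower critical dimension of the small-world antiferromagnet is two. The statement of [3] holds for $d\le2$, under a mild condition on the couplings (Theorem 1), and is false for $d\ge3$ (Theorem 2). For symmetric couplings, we then show that the state which replaces Néel order in $d=2$ breaks replica symmetry, however small the density of short-cuts (Theorem 3).

## 2. A minimal model

Let $\Lambda$ be a torus of even side $L$, or a finite subset of $\mathbb Z^d$, and let $N=|\Lambda|$. Let $\nu\ne\delta_0$ be a probability measure on $[-J_*,J_*]$. The short-cuts form a Poisson process $\omega$ of triples $(u,v,J)$, with intensity $(c/2N)\,\nu(dJ)$ for each ordered pair of sites. The Hamiltonian is
$$H(\sigma)=H_0(\sigma)-\sum_{(u,v,J)\in\omega}J\sigma_u\sigma_v .\tag{1}$$
This is the Poisson version of the one-community model of [3]. The pure Hamiltonian $H_0$ is a translation-invariant finite-range pair interaction, possibly with a uniform field. We write $\langle\cdot\rangle$ for the Gibbs average at $0<\beta<\infty$, $\mathbb E$ for the disorder average, and $\theta=\tanh\beta J$.

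By *the antiferromagnet* we mean $H_0=\sum_{\langle xy\rangle}\sigma_x\sigma_y$. It is a ferromagnet in the variables $\tau_x=(-1)^{x_1+\dots+x_d}\sigma_x$. We denote by $\beta_c$ its critical point and by $m_0(\beta)$ its spontaneous staggered magnetization.

To measure order with wave vector $k$, take the torus and any $k_L\in(2\pi/L)\mathbb Z^d$ with $k_L\to k$. Set
$$\hat\sigma=\frac1N\sum_xe^{ik_L\cdot x}\sigma_x,\qquad p_L(h)=\frac1N\,\mathbb E\log\big\langle e^{hN|\hat\sigma|}\big\rangle,$$
$$\overline M(k)=\lim_{h\downarrow0}\limsup_{L\to\infty}\frac{p_L(h)}h .\tag{2}$$
Define $\underline M(k)$ in the same way with $\liminf$. The limits in $h$ exist by convexity, and $\limsup_L\mathbb E\langle|\hat\sigma|\rangle\le\overline M(k)$.

For $k_L=k^*=(\pi,\dots,\pi)$, (2) is the usual Néel order parameter. Changing the boundary condition, or freezing the boundary layer, changes the mean log-partition functions by $O(L^{d-1})$. Jensen's inequality therefore gives, for any such boundary condition,
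$$\underline M(k^*)\ge\liminf_L\frac1N\sum_x\mathbb E\langle\tau_x\rangle^{\rm bc}.\tag{3}$$

We use two facts about a functional $F$ of a Poisson process with intensity $\lambda$. Let $D_zF$ be the change in $F$ on adding the point $z$. First [12, Ch. 18],
$$\operatorname{Var}F\ge\int(\mathbb E D_zF)^2\,\lambda(dz).\tag{4}$$
Second [13], if $|D_zF|\le b$ and $\lambda$ has mass at most $\gamma$, then
$$\mathbb P(|F-\mathbb EF|>t)\le2\exp\Big(-\frac t{2b}\log\Big(1+\frac t{b\gamma}\Big)\Big).\tag{5}$$
Constants $C$ may change from line to line. The edge boundary of a set $A$ is $\partial A$.

## 3. Loss of order in two dimensions

**Theorem 1.** *Let $d\le2$ and $c>0$. Suppose that the support of $\nu$ is not a finite subset of $[0,\infty)$. Then, for every $H_0$ as above and every $\beta<\infty$, we have $\overline M(k)=0$ for all $k\notin2\pi\mathbb Z^d$.*

The theorem covers antiferromagnetic short-cuts, symmetric short-cuts and all bounded continuous laws. It excludes stripes and incommensurate modulations as well as Néel order.

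As in Aizenman and Wehr [6], we compare a surface bound with Gaussian fluctuations. Our random variables are the positions of the far ends of the short-cuts. The symmetry that we use slides the rest of the system past a fixed cube.

**Proof.** Suppose that $\overline M(k)>0$, and choose a coordinate vector $\mathbf e$ with $e^{ik\cdot\mathbf e}\neq1$. Let $\langle\cdot\rangle_h$ include the weight $e^{hN|\hat\sigma|}$, and let $F(\omega)$ be the corresponding log-partition function. By convexity, $p_L(h)/h\le\mathbb E\langle|\hat\sigma|\rangle_h$. Hence there is a sequence $h\to0$, $L\to\infty$ along which
$$\liminf\mathbb E\langle|\hat\sigma|^2\rangle_h>0.\tag{6}$$
All limits below are taken along subsequences of it.

Let $\vartheta$ shift the second endpoint of every short-cut by $\mathbf e$. This preserves the law of $\omega$. For a cube $Q$ of side $K$, let $\omega_Q$ consist of the short-cuts whose first endpoint is in $Q$, and put
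$$X_Q=\mathbb E\big[F(\omega)-F(\vartheta\omega)\mid\omega_Q\big].$$
This variable is centred, and its law does not depend on the position of $Q$. One short-cut changes $F$ by at most $\beta J_*$, so all moments of $X_Q$ stay bounded for fixed $K$.

*Step 1: a surface bound.* Let $\rho$ fix each site of $Q$, and send $x\notin Q$ to the first site $x+j\mathbf e$, $j\geq1$, outside $Q$. This is a permutation of the torus. We let it act on both endpoints of all short-cuts.

The configuration $\sigma\circ\rho$ equals $\sigma$ on $Q$, and equals a translate of $\sigma$ outside $Q\cup(Q-\mathbf e)$. Thus $H_0(\sigma\circ\rho)$ and $H_0(\sigma)$ differ by at most $CK^{d-1}$. The two values of $N|\hat\sigma|$ differ by at most $4K^d$. Changing variables in the partition function gives
$$|F(\rho\omega)-F(\omega)|\le CK^{d-1}+4hK^d .$$

Both $\rho$ and $\vartheta$ preserve the law of $\omega\setminus\omega_Q$. They act identically on $\omega_Q$, unless one of its second endpoints lies in $Q\cup(Q-\mathbf e)$. That exception has probability $O(K^{2d}/N)$. Outside it, $|X_Q|\le CK^{d-1}+4hK^d$.

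Pass to a subsequence along which $K^{-d/2}X_Q$ converges in law to some $Y_K$, for every $K$ that is a power of two. Since $d\le2$, we have $|Y_K|\le C$, with $C$ independent of $K$.

*Step 2: the fluctuations vanish.* Split a cube $Q$ of side $nK$ into $n^d$ cubes $Q_i$ of side $K$, where $n$ is a power of two. The variables $X_{Q_i}=\mathbb E[X_Q\mid\omega_{Q_i}]$ are independent. They are also orthogonal to $X_Q-\sum_iX_{Q_i}$. Consequently $v(K)=\mathbb EY_K^2$ increases to a limit $v_\infty\le C^2$.

Moreover, the normalized sum of $n^d$ independent copies of $Y_K$ is within $L^2$-Wasserstein distance $(v_\infty-v(K))^{1/2}$ of $Y_{nK}$. Let $n\to\infty$. For a standard Gaussian $g$, the central limit theorem gives
$$\mathbb E\big(\sqrt{v(K)}\,|g|-C\big)_+^2\le v_\infty-v(K).$$
Letting $K\to\infty$ forces $v_\infty=0$. In particular $\operatorname{Var}X_{\{0\}}\to0$.

*Step 3: the order parameter.* Put $w_J(v)=\mathbb E\log(1+\theta\langle\sigma_0\sigma_v\rangle_h)$. Adding $(0,v,J)$ changes $X_{\{0\}}$ on average by $w_J(v)-w_J(v+\mathbf e)$. By (4),
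$$\int\nu(dJ)\,\frac1N\sum_v\big(w_J(v)-w_J(v+\mathbf e)\big)^2\to0.\tag{7}$$
Expand the logarithm and introduce replicas. By translation invariance, the Fourier coefficient of $w_J$ at $k_L$ is
$$-\sum_{p\ge1}\frac{(-\theta)^p}pS_p,\qquad S_p=\mathbb E\Big\langle\Big|\frac1N\sum_xe^{ik_L\cdot x}\sigma^1_x\cdots\sigma^p_x\Big|^2\Big\rangle_h\in[0,1].$$
We may assume that every $S_p$ converges. By (7), Bessel's inequality and $e^{ik\cdot\mathbf e}\ne1$, the limiting series vanishes for $\nu$-almost every $J$. By continuity it vanishes on the support of $\nu$.

If the support contains some $J<0$, all terms of the series have the same sign there, so $S_1\to0$. If the support is infinite, the series is an analytic function of $\theta$ whose zeros accumulate inside the unit disc, and again $S_1\to0$. This contradicts (6). ∎

## 4. Survival of order in three and more dimensions

**Theorem 2.** *Consider the antiferromagnet in $d\ge3$.*

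*(a) For every $\delta>0$ there are $\beta_0,c_0>0$, depending only on $d,J_*,\delta$, such that $\underline M(k^*)\ge1-\delta$ whenever $\beta\ge\beta_0$ and $c\le c_0$.*

*(b) If $\nu$ is symmetric, then for every $\beta$ both $\underline M(k^*)$ and $\overline M(k^*)$ tend to $m_0(\beta)$ as $c\downarrow0$. In particular, for every $\beta>\beta_c$, Néel order survives when $c$ is small enough.*

We follow the idea of Ding and Zhuang [9] of transforming spins and disorder together. For (a), the transformation extends Dobrushin's shift of the interior of a contour [14] to a permutation of the endpoints of the short-cuts. For (b) we use random-cluster blocks, as Ding, Liu and Xia [10] did for random fields.

### 4.1. Fluctuations inside contours

Call two sites $*$-adjacent if their $\ell^\infty$ distance is one. We use the following fact [15]. Suppose that a finite set and its complement are both connected, or both $*$-connected. Then the sites of either set that are adjacent to the other, in the same sense, form a $*$-connected set.

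Let $\mathcal A_n$ be the family of finite $A\subset\mathbb Z^d$ with the following property: some $*$-connected set of at most $n$ sites, lying within distance $n$ of the origin, contains an endpoint of every edge of $\partial A$. The next lemma is the coarse-graining of Fisher, Fröhlich and Spencer [16], adapted to Poisson tails.

**Lemma 1.** *Let $d\ge3$. We have $|\mathcal A_n|\le C^n$. Let $(\Delta_A)$ be random variables indexed by finite sets, with $\Delta_\emptyset=0$. Suppose that $\mathbb P(|\Delta_A-\Delta_{A'}|>t)$ is bounded by the right side of (5), with*
$$\gamma=\gamma_0\big(|A\triangle A'|+|\partial A|+|\partial A'|\big).$$
*Then, for fixed $b,a>0$, the probability that $|\Delta_A|>an$ for some $n$ and some $A\in\mathcal A_n$ tends to zero as $\gamma_0\to0$, uniformly over such families.*

**Proof.** For $A\in\mathcal A_n$, let $A_j$ be the union of the dyadic cubes of side $2^j$ that are at least half filled by $A$. Thus $A_0=A$.

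Call two adjacent cubes a mixed pair if exactly one belongs to $A_j$. By the isoperimetric inequality in a box, a mixed pair contains at least $2^{j(d-1)}/C$ edges of $\partial A$. So there are at most $n_j=Cn2^{-j(d-1)}$ mixed pairs. It follows that $|\partial A_j|\le Cn$, and that $A_j=\emptyset$ if $n_j<1$. A cube of side $2^{j+1}$ on which $A_j$ and $A_{j+1}$ differ contains a mixed pair. Hence $|A_j\triangle A_{j+1}|\le C2^jn$.

The mixed pairs determine $A_j$, and each contains a site of the connected set in the definition of $\mathcal A_n$. List these sites in the order of a depth-first walk of that set. The list is described by at most $n_j$ displacements of total length at most $3n$. Thus, when $n_j\ge1$, the number of possible $A_j$ is at most
$$\big(C(1+n/n_j)\big)^{Cn_j}\le e^{C(j+1)n_j}\le\exp(C'n2^{-3j/2}).$$
The last step uses $d\ge3$. Taking $j=0$ bounds $|\mathcal A_n|$.

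Set $t_j=a(1-2^{-1/4})\,n2^{-j/4}$, so that $\sum_jt_j=an$. For $0\le x\le1$ and $y\ge0$ we have $\log(1+xy)\ge x\log(1+y)$. The hypothesis therefore gives
$$\mathbb P(|\Delta_{A_j}-\Delta_{A_{j+1}}|>t_j)\le2\exp(-\kappa n2^{-3j/2}),$$
where $\kappa\to\infty$ as $\gamma_0\to0$. Only $O(\log(n+1))$ values of $j$ have $n_j\ge1$, and for them $n2^{-3j/2}\ge n^{1/4}/C$. Sum over the pairs $(A_j,A_{j+1})$, over $j$ and over $n$. ∎

We also use the elementary bound
$$\mathbb P(\mathrm{Poisson}(\gamma_0n)>an)\le(e\gamma_0/a)^{an}.\tag{8}$$
For small $\gamma_0$, it can be summed over $C^n$ sets of each size $n$, with a total that tends to zero with $\gamma_0$.

### 4.2. Low temperature, arbitrary couplings

Let $\Lambda$ be a cube with interior $\Lambda^\circ$. Freeze $\tau=+1$ outside $\Lambda^\circ$, and write $Z(\omega)$ for the partition function.

For $A\subset\Lambda^\circ$, put $A^r=(A+\mathbf e_1)\setminus A$. Define a permutation $\rho_A$ of $\Lambda$ as follows:

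- a site of $A$ moves by $\mathbf e_1$;
- a site of $A^r$ moves to the left end of the segment of $A$ that it follows;
- all other sites are fixed.

For an arbitrary finite $A$, let $\rho_A=\rho_{A\cap\Lambda^\circ}$ and
$$\Delta_A=\beta^{-1}\log\big(Z(\rho_A\omega)/Z(\omega)\big).$$

The permutations $\rho_A$ and $\rho_{A'}$ agree outside a set $S$ of at most $|A\triangle A'|+|\partial A|+|\partial A'|$ sites. Condition on the short-cuts that do not touch $S$. The map $\rho_{A'}^{-1}\rho_A$ permutes $S$ and preserves the conditional law. Hence $\Delta_A-\Delta_{A'}$ has conditional mean zero. By (5), Lemma 1 applies with $b=2J_*$ and $\gamma_0=c$, uniformly in $\beta$ and $\Lambda$.

Take any site of $\Lambda^\circ$ as the origin, and suppose that $\tau_0=-1$. Let $A$ be its minus cluster with the holes filled, and let $n=|\partial A|$. Then $A\in\mathcal A_n$. Every edge of $\partial A$ has $\tau=-1$ at its inner end and $\tau=+1$ at its outer end. Define
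$$\tau'_{z+\mathbf e_1}=-\tau_z\quad(z\in A),\qquad\tau'=+1\ \text{ on }A\setminus(A+\mathbf e_1),$$
and set $\tau'=\tau$ elsewhere. On $A^r$ both configurations equal $+1$, so $\tau'=\tau$ outside $A$. For fixed $A$, the map $\tau\mapsto\tau'$ is injective.

We now count broken bonds. The bonds inside $A+\mathbf e_1$ reproduce the original bonds inside $A$. Any other bond that touches $A$ has $\tau'=+1$ at both ends. Indeed, each of its ends is the shift of an inner boundary site, or lies in $A\setminus(A+\mathbf e_1)$, or is an outer boundary site. Bonds that do not touch $A$ are unchanged. So $\tau'$ has at least $n$ fewer broken bonds than $\tau$.

In the original variables, $\sigma'_{\rho_A(z)}=\sigma_z$ for every $z\notin A^r$. Thus only the $n_A$ short-cuts touching $A^r$ can change energy under $(\sigma,\omega)\mapsto(\sigma',\rho_A\omega)$. It follows that
$$\langle\mathbf 1\{\text{the contour is }A\}\rangle\le\exp\big(\beta(-2n+2J_*n_A+\Delta_A)\big).$$
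By Lemma 1 and (8), with probability tending to one as $c\to0$, all these contours satisfy $\Delta_A\le n/2$ and $2J_*n_A\le n/2$. On that event,
$$\langle\mathbf 1\{\tau_0=-1\}\rangle\le\sum_{n\ge1}C^ne^{-\beta n}.$$
The estimates are uniform in the site and the volume. Part (a) follows from (3). ∎

### 4.3. All temperatures, symmetric couplings

The short-cuts change $p_L(h)$ by at most $\beta J_*c$. Letting $c\to0$ and then $h\to0$ gives $\limsup_{c\downarrow0}\overline M(k^*)\le m_0$. It remains to prove the lower bound when $\beta>\beta_c$.

Since $\nu$ is symmetric, the short-cuts have the same law in the variables $\tau$. Take as reference measure the infinite-volume plus state $\mu^+$, and weight it by
$$W=\exp\Big(\beta\sum_\omega J\tau_u\tau_v\Big),\qquad Z(\omega)=\mu^+(W).$$
Its marginal on $\Lambda$ is a mixture of boundary conditions, so (3) applies. Couple $\mu^+$ to the wired random-cluster measure $\phi$, with edge configuration $\eta$. Infinite clusters receive spin $+1$, and finite clusters receive independent fair spins.

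*Blocks.* Fix $\delta\in(0,m_0)$. Let $C_z=Kz+[0,K)^d$ be the cell of index $z$. Let $B_z$ and $B'_z$ be the unions of the cells whose indices are within $\ell^\infty$ distance 1 and 2 of $z$, respectively. Call $z$ *good* if both of the following hold:

- each cell of $B_z$ contains an open cluster that meets all its faces and has at least $(m_0-\delta)K^d$ sites;
- all open paths in $B_z$ of diameter at least $K-1$ are connected within $B_z$.

By the results of Pisztora [17] and Bodineau [18], $z$ is bad with probability at most some $\varepsilon_K\to0$, uniformly in the random-cluster boundary condition on $B'_z$. The large clusters of $*$-adjacent good blocks are connected, because the blocks share a cell.

Join two bad indices when their distance is at most 7. For large $K$, all the resulting components are almost surely finite. Fix a possible component $\Gamma$. Let $E_\Gamma$ be the set of edges with both ends in $\bigcup_{z\in\Gamma}B'_z$. Choosing a residue class modulo 5 gives disjoint boxes $B'_z$, and hence
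$$\phi(\text{all of }\Gamma\text{ is bad}\mid\eta\text{ off }E_\Gamma)\le\varepsilon_K^{|\Gamma|/5^d}.\tag{9}$$

Let $\Gamma^+$ be the neighbourhood of $\Gamma$ of radius 3, which is $*$-connected. Let $O_0,\dots,O_r$ be the $*$-components of its complement, with $O_0$ infinite. Note that $r\le C|\Gamma|$. Write $U_i$ for the union of the cells indexed by $O_i$.

The *rim* of $O_i$ consists of its indices that are $*$-adjacent to $\Gamma^+$. Each rim is $*$-connected. Let $\mathcal G$ be the event that all rims are good. It depends only on $\eta$ off $E_\Gamma$, and it holds whenever $\Gamma$ is a component. On $\mathcal G$, the large clusters along the rim of $O_i$ join into a connected set, which we call backbone $i$.

Let $U_i'$ be the union of $U_i$ and the blocks $B_w$ of its rim. This set touches no edge of $E_\Gamma$ and meets no other $U_j$. An open path that starts in $U_i$ and leaves $U_i'$ must travel from a rim cell $C_w$ to the boundary of $B_w$. It therefore joins backbone $i$ before leaving. So, on $\mathcal G$, each site of $U_i$ is either joined to backbone $i$ without using $E_\Gamma$, or has its whole cluster inside $U_i'$. In particular, if any backbone lies in an infinite cluster, then backbone 0 lies in that cluster.

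*The contour estimate.* Obtain $W'$ from $W$ by deleting the $n_\Gamma$ short-cuts that touch cells of $\Gamma^+$. Let $Y(\omega)$ be the conditional expectation of $W'$ given $\eta$, and given that all backbones have the same spin. By the preceding paragraph, on $\mathcal G$ this depends only on $\omega$ and on $\eta$ off $E_\Gamma$.

For a finite set $A$ of indices, let $\omega^A$ reverse the sign of each short-cut having exactly one endpoint in the cells of $A$. Now flip the spins in those $U_i$ whose backbone disagrees with backbone 0. This shows that, on $\mathcal G$,
$$2^{-r}Y(\omega)\le\mu^+(W'\mid\eta)\le\sum_AY(\omega^A),$$
where $A$ ranges over the unions of sets among $O_1,\dots,O_r$. Apply the upper bound, then (9), then the lower bound for each $\omega^A$. With $\Delta_A=\log(Z(\omega^A)/Z(\omega))$, we obtain
$$\langle\mathbf 1\{\Gamma\text{ is a component}\}\rangle\le e^{2\beta J_*n_\Gamma}\,2^r\,\varepsilon_K^{|\Gamma|/5^d}\sum_Ae^{\Delta_A}.\tag{10}$$

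Given the short-cuts not touching the cells of $A\triangle A'$, the difference $\Delta_A-\Delta_{A'}$ has mean zero, by symmetry of $\nu$. So Lemma 1 applies with $b=2\beta J_*$ and $\gamma_0=cK^d$.

Say that $\Gamma$ encloses the origin if $0\notin O_0$. There are at most $C^n$ such $\Gamma$ of size $n$, and the sets $A$ in (10) then belong to $\mathcal A_{7^dn}$. For fixed $K$, with probability tending to one as $c\to0$, no short-cut touches $B_0$, and every enclosing $\Gamma$ has $2\beta J_*n_\Gamma\le|\Gamma|$ and $\Delta_A\le|\Gamma|$. On this event, the Gibbs probability of an enclosing component is at most
$$\sum_{n\geq 1}C^n\varepsilon_K^{n/5^d},$$
where $C$ depends only on $d$. Choose $K$ so that this is at most $\delta$.

If no component encloses the origin, then $0$ lies in an infinite $*$-cluster of good indices. Otherwise $0$ itself, or the outer boundary of its good cluster, would belong to an enclosing component. Hence at least $(m_0-\delta)K^d$ sites of $C_0$ lie in an infinite open cluster and have spin $+1$. The other sites of $C_0$ have finite clusters inside $B_0$. Their spins average to zero, since $W$ does not depend on them. Therefore
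$$K^{-d}\sum_{x\in C_0}\mathbb E\langle\tau_x\rangle\ge m_0-3\delta-o(1)\qquad(c\to0),$$
uniformly in the position of the cell and in $\Lambda$. Now use (3) and let $\delta\to0$. ∎

## 5. Glassy properties of the small world

In this section $H_0$ is the antiferromagnet and $\nu$ is symmetric. We use the variables $\tau$ and write $\theta_p=\mathbb E\theta^p$. With free boundary conditions, put
$$\Phi(\Lambda)=\mathbb E\log\sum_\tau e^{\beta\sum_{\langle xy\rangle}\tau_x\tau_y}\prod_\omega(1+\theta\tau_u\tau_v).$$
This is the mean log-partition function minus $(cN/2)\,\mathbb E\log\cosh\beta J$.

The replica-symmetric theory replaces the far ends of the short-cuts by independent magnetizations. Let $\xi$ be a probability measure on $[0,1]$. Give each site a Poisson$(c)$ number of marks $y=\theta m$, where $\theta$ and $m\sim\xi$ are independent. Define
$$Z^\xi_\Lambda=\sum_\tau e^{\beta\sum_{\langle xy\rangle}\tau_x\tau_y}\prod_{\text{marks }(x,y)}(1+y\tau_x),\qquad\psi(\xi)=\lim\frac1N\mathbb E\log Z^\xi_\Lambda,$$
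$$P(\xi)=\psi(\xi)-\frac c2\,\mathbb E\log(1+\theta mm'),\qquad P_{\rm RS}=\min_\xi P(\xi).\tag{11}$$
Here $m,m'$ are independent with law $\xi$. The limit is taken along any van Hove sequence, meaning that $|\partial\Lambda|/N\to0$. For a cube of side $K$ the error is at most $C/K$, uniformly in $\xi$. Thus $P$ is weakly continuous, and the minimum is attained. The functional (11) treats all lattice loops exactly.

Let $G(x)=\mu^+(\tau_0\tau_x)$ be the pure two-point function, and let $\chi_2(\beta)=\sum_xG(x)^2$. Let $R=N^{-1}\sum_x\tau^1_x\tau^2_x$ be the overlap of two replicas. Finally, enumerate $\mathbb Z_{\ge0}^d$ in dyadic order, so that each aligned run of $2^{jd}$ sites is a cube of side $2^j$. Let $\Lambda_N$ consist of the first $N$ sites; this is a van Hove sequence.

**Theorem 3.** *Suppose that $d\le2$ or $\beta\le\beta_c$, and that $c\,\theta_2\,\chi_2(\beta)>1$. Then:*

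*(a) $\limsup\Phi(\Lambda)/N<P_{\rm RS}$ along every van Hove sequence.*

*(b) For some $\delta>0$, the set of $N$ for which $\mathbb E[\langle R^4\rangle-\langle R^2\rangle^2]\ge\delta$ in $\Lambda_N$ has positive lower density.*

In a replica-symmetric state the overlap concentrates at two values $\pm q$, which (b) excludes. For $d=2$ we have $\chi_2=\infty$ at every $\beta\ge\beta_c$, so the theorem applies there for all $c>0$. For $d=2,3,4$, $\chi_2(\beta)$ diverges as $\beta\uparrow\beta_c$; the cases $d=3,4$ are due to Duminil-Copin and Panis [19]. So, for every $c>0$, the theorem also applies on an interval $(\beta_1(c),\beta_c]$.

We improve on (11) with a one-step bound, following the general strategy of Toninelli [20]. The mechanism is that (11) would assign a negative variance to the free energy. This is related to the lack of convexity in the replica number that van Hemmen and Palmer [21] found for the Sherrington–Kirkpatrick solution.

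Under the hypotheses of the theorem we may use two known facts.

**(U)** If $\xi\ne\delta_0$, the random-field model $Z^\xi$ almost surely has a unique Gibbs state. That is, its magnetizations $m_K^\pm$ at the centre of a cube of radius $K$, with $\pm$ boundary conditions, converge to a common limit $m_\infty$. For $d\le2$ this is the Aizenman–Wehr theorem for nondegenerate independent identically distributed fields with all moments finite [6; 22, §7.2]. For $\beta\le\beta_c$, it holds because the boundary influence is largest at zero field [23] and $m_0(\beta_c)=0$ [24].

**(G)** Every translation-invariant Gibbs state of the pure model has two-point function $G$. This follows from uniqueness for $\beta\le\beta_c$, and from [25] for $d=2$.

### 5.1. The replica-symmetric minimizer

*The measure $\delta_0$ is not a minimizer.* Take $\xi=\delta_r$ with $r$ small, and compute $\psi$ on tori. Let $\langle\cdot\rangle_s$ have mark density $sc$, and put $q_s=\mathbb E\langle\tau_0\rangle_s^2$. Differentiating in $s$ and using the symmetry of $\theta$ gives
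$$\psi(\delta_r)-\psi(\delta_0)\le-\frac{c\theta_2r^2}2\liminf_L\int_0^1q_s\,ds.\tag{12}$$

Adding a mark $y$ at $z$ changes $\langle\tau_0\rangle_s$ by $y\langle\tau_0;\tau_z\rangle_s/(1+y\langle\tau_z\rangle_s)$. The covariance in this expression is nonnegative by the FKG inequality. Its mean is at least $\mathbb E\langle\tau_0\tau_z\rangle_s-q_s$. Thus (4) yields
$$q_s\ge\frac{sc\theta_2r^2}{(1+r)^2}\sum_z\big(\mathbb E\langle\tau_0\tau_z\rangle_s-q_s\big)_+^2.$$

Choose a finite set $V$ and $\delta>0$ so that $\chi'=\sum_{z\in V}(G(z)-2\delta)_+^2$ satisfies $c\theta_2\chi'>1$. Any limit of the averaged measures, as $r\to0$ and $L\to\infty$, is a translation-invariant pure Gibbs state. By (G), for small $r$ and large $L$, we have $\mathbb E\langle\tau_0\tau_z\rangle_s\ge G(z)-\delta$ on $V$, uniformly in $s$. Hence
$$q_s\ge\min\{\delta,\ sc\theta_2r^2\chi'/(1+r)^2\}.$$
Inserting this in (12) and expanding the last term of (11) gives
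$$P(\delta_r)-P(\delta_0)\le\frac{c\theta_2r^4}4\big(1-c\theta_2\chi'+O(r)\big)<0.$$

*A minimizer $\xi$ is the law of its own $|m_\infty|$.* Let $\xi'$ be the law of $|m_\infty|$, and put $\xi_t=(1-t)\xi+t\xi'$. In finite volume,
$$\frac d{dt}\mathbb E\log Z^{\xi_t}_\Lambda=c\sum_x\int(\xi'-\xi)(dm)\,\mathbb E\log(1+\theta m\langle\tau_x\rangle_t).$$
Away from the boundary, $\langle\tau_x\rangle_t$ lies between its values with $\pm$ boundary conditions at distance $K$. Within that distance, the marks for $\xi_t$ and $\xi$ can be coupled to agree except with probability $O(tK^d)$. Let $N\to\infty$, then $t\downarrow0$, then $K\to\infty$. By (U), the right derivative of $\psi(\xi_t)$ at zero is
$$c\int(\xi'-\xi)(dm)\,\mathbb E\log(1+\theta m\,m_\infty).$$
Expanding the logarithms in (11), we find
$$\frac d{dt}P(\xi_t)\Big|_{0^+}=-c\sum_{p\text{ even}}\frac{\theta_p}p\Big(\int m^p\,d\xi'-\int m^p\,d\xi\Big)^2.$$
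At a minimum all these moments agree, so $\xi'=\xi$. We fix such a minimizer from now on.

### 5.2. A strictly better bound

Write each mark as $y=sa$, where $a=|\theta|m$ and $s$ is a fair sign. Let $\mathbb E_s$ average over the signs alone. For $0<\zeta<1$,
$$\Phi(\Lambda)\le\frac1\zeta\,\mathbb E\log\mathbb E_s(Z^\xi_\Lambda)^\zeta-\frac{cN}{2\zeta}\,\mathbb E\log\mathbb E_s(1+s|\theta|mm')^\zeta.\tag{13}$$

This is the bound of Franz–Leone and Panchenko–Talagrand [26], and the lattice does not affect its proof, which we recall. Let $(w_\alpha)$ be Poisson–Dirichlet weights of parameter $\zeta$. Give $(\tau,\alpha)$ the weight $w_\alpha e^{\beta\sum\tau_x\tau_y}$, multiplied by

- Poisson$(tcN/2)$ factors $1+\theta\tau_u\tau_v$;
- Poisson$(tcN/2)$ factors $1+\theta mm's_\alpha s'_\alpha$;
- Poisson$((1-t)cN)$ factors $1+\theta ms_\alpha\tau_u$.

Each factor has fresh independent variables, with uniform sites and with signs independent over $\alpha$. The derivative in $t$ of the mean log-partition function is
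$$-\frac{cN}2\sum_{p\text{ even}}\frac{\theta_p}p\,\mathbb E\Big\langle\Big(\frac1N\sum_x\tau^1_x\cdots\tau^p_x-\mathbb E[m^ps_{\alpha_1}\cdots s_{\alpha_p}]\Big)^2\Big\rangle\le0.$$
Evaluate $t=0$ and $t=1$ with the identity $\mathbb E\log\sum_\alpha w_\alpha e^{X_\alpha}=\zeta^{-1}\log\mathbb Ee^{\zeta X}$, valid for independent copies $X_\alpha$ of a bounded $X$. This proves (13).

Put $I=\mathbb E\operatorname{artanh}^2(\theta mm')$. The quantity subtracted in (13) equals
$$\frac{cN}2\Big(\mathbb E\log(1+\theta mm')+\frac\zeta2I+O(\zeta^3)\Big).\tag{14}$$

To estimate the first term of (13), attach an independent uniform time $t_e\in[0,1]$ to each mark $e$. Revealing the signs in order of time gives
$$\log Z^\xi_\Lambda-\mathbb E_s\log Z^\xi_\Lambda=\sum_es_ed_e,$$
$$d_e=\mathbb E_s\big[\operatorname{artanh}(a_e\langle\tau_{x_e}\rangle^{(e)})\mid s_f:t_f<t_e\big].$$
The superscript means that the mark $e$, located at $x_e$, is removed.

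If $x_e$ is farther than $K$ from the complement of $\Lambda$, replace $\langle\tau_{x_e}\rangle^{(e)}$ by its two bounds $m_K^\pm$. Let $u_e$ be the larger absolute value of the resulting conditional expectations. Near the boundary, put $u_e=\beta J_*$. Then $|d_e|\le u_e$.

Let $U_x=\sum_{e\text{ at }x}u_e^2$. For conjugate exponents $\ell,\ell'>1$, the exponential supermartingale inequality and Hölder's inequality give
$$\mathbb E_s\exp\Big(\zeta\sum_es_ed_e\Big)\le\Big(\mathbb E_s\exp\Big(\frac{\ell\ell'\zeta^2}2\sum_xU_x\Big)\Big)^{1/\ell'}.$$
Each $U_x$ is bounded by a constant times a Poisson variable, and depends only on the marks within distance $K$. Use Jensen's inequality, and then Hölder's inequality over the $(2K+1)^d$ residue classes of independent variables. Writing $U$ for a copy of $U_x$ in the bulk, we get
$$\limsup\frac1{\zeta N}\mathbb E\log\mathbb E_s(Z^\xi_\Lambda)^\zeta\le\psi(\xi)+\frac{\ell\zeta}2\,\mathbb EU+O_{K,\ell}(\zeta^3).\tag{15}$$

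Let $(a,t)$ be the magnitude and time of an additional independent mark, and put $g=\operatorname{artanh}(a\,m_\infty)$. By (U) and the Mecke formula, $\mathbb EU\to cv$ as $K\to\infty$, where
$$v=\mathbb E\big(\mathbb E_s[g\mid s_f:t_f<t]\big)^2.$$
Given the positions and magnitudes of the marks, expand $g=\sum_S\hat g(S)\prod_{f\in S}s_f$. All marks in $S$ precede $t$ with probability $1/(|S|+1)$. Therefore
$$v=\mathbb E\sum_S\frac{\hat g(S)^2}{|S|+1}.$$
By uniqueness, $m_\infty$ is odd in the signs, so only odd $|S|$ occur. By §5.1, $\mathbb E\sum_S\hat g(S)^2=\mathbb Eg^2=I$. Hence
$$v\le\frac I2-\frac14\,\mathbb E\sum_{|S|\ge3}\hat g(S)^2.\tag{16}$$

We claim that the last sum is positive. Write
$$m_\infty=\tanh\Big(\kappa+\sum_{f\text{ at }0}s_f\operatorname{artanh}a_f\Big),$$
where $|\kappa|\le2d\beta$ and $\kappa$ does not depend on the marks at the origin. Since $\xi\ne\delta_0$, there is $a_0>0$ with $\mathbb P(a\ge a_0)>0$. For each $n$, with positive probability, $a\ge a_0$ and the origin carries exactly $n+1$ marks, all of magnitude at least $a_0$.

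Flip one of these marks. If the other $n$ signs are all positive, the change in $g$ tends to zero as $n\to\infty$. Those signs can also be chosen so that their total field has absolute value at most $\beta J_*$. The change in $g$ is then bounded below, independently of $n$. For large $n$, therefore, $g$ is not linear in the signs. This proves the claim, and (16) gives $v<I/2$.

Choose $K$ large and $\ell$ close to one, so that $\ell\,\mathbb EU<cI/2$. By (13)–(15),
$$\limsup\frac{\Phi(\Lambda)}N\le P_{\rm RS}-\frac\zeta2\Big(\frac{cI}2-\ell\,\mathbb EU\Big)+O(\zeta^3)<P_{\rm RS}$$
for small $\zeta$. This proves (a). ∎

### 5.3. Fluctuations of the overlap

We first need a version, suited to spin-flip symmetry, of the passage from pairwise to joint factorization in [27].

**Lemma 2.** *For each probability measure on $\{\pm1\}^N$ there is $\mathbf m\in[-1,1]^N$ with the following property. For each fixed $p$, the mean square of*
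$$\langle\tau_{v_1}\cdots\tau_{v_{2p}}\rangle-m_{v_1}\cdots m_{v_{2p}}$$
*over uniform sites tends to zero with $\varepsilon=\langle R^4\rangle-\langle R^2\rangle^2$, uniformly in $N$ and in the measure.*

**Proof.** The matrix $T=\tau\tau^{\mathsf T}/N$ has unit Hilbert–Schmidt norm, and the inner product of two copies is $R^2$. Centre this kernel in each of its two arguments. This shows that the covariance operator of $T$ has Hilbert–Schmidt norm at most $\sqrt\varepsilon$. For any function $f$ with $|f|\le1$, it follows that
$$N^{-2}\sum_{i,j}\langle f;\tau_i\tau_j\rangle^2\le\sqrt\varepsilon.$$
By induction, each even correlation is close in mean square to the product of the pair correlations $g_{ij}=\langle\tau_i\tau_j\rangle$, along any prescribed pairing.

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $(g_{ij})/N$. Comparing two pairings of four sites shows that
$$N^{-4}\sum_{i,j,k,l}(g_{ij}g_{kl}-g_{il}g_{kj})^2=2\Big(\sum_a\lambda_a^2\Big)^2-2\sum_a\lambda_a^4\ge2\Big(\sum_{a\ge2}\lambda_a^2\Big)^2$$
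tends to zero. Take for $\mathbf m$ a leading eigenvector of norm $\sqrt{N\lambda_1}$. Then $m_i^2\le g_{ii}=1$, and the mean square of $g_{ij}-m_im_j$ is $\sum_{a\ge2}\lambda_a^2$. ∎

We now use the cavity comparison of Aizenman, Sims and Starr [28]. Fix $K=2^j$ and $V=K^d$, and let $N$ run through multiples of $V$. Then $Q=\Lambda_{N+V}\setminus\Lambda_N$ is a cube.

Let $\langle\cdot\rangle'$ be the Gibbs average on $\Lambda_N$ with mean number of short-cuts $cN^2/(2(N+V))$. Up to errors vanishing with $N$, we recover the system on $\Lambda_N$ by adding Poisson$(cV/2)$ short-cuts. We recover the one on $\Lambda_{N+V}$ by adding $Q$, with Poisson$(c)$ short-cuts from each of its sites into $\Lambda_N$. Drop the lattice bonds between $Q$ and $\Lambda_N$. This gives
$$\begin{aligned}\Phi(\Lambda_{N+V})-\Phi(\Lambda_N)={}&\mathbb E\log\Big\langle\sum_{\tau_Q}e^{\beta\sum_{\langle xy\rangle\subset Q}\tau_x\tau_y}\prod(1+\theta\tau_x\tau_v)\Big\rangle'\\&-\mathbb E\log\Big\langle\prod(1+\theta\tau_u\tau_v)\Big\rangle'+O(K^{d-1})+o(1).\end{aligned}\tag{17}$$

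Suppose that $\mathbb E[\langle R^4\rangle-\langle R^2\rangle^2]\to0$ along a subsequence. The density of $\langle\cdot\rangle'$ with respect to $\langle\cdot\rangle$ is bounded by the exponential of a constant times a Poisson variable of bounded mean. So the variance of $R^2$ under $\langle\cdot\rangle'$ also tends to zero in probability.

Both brackets in (17) contain only even products of the spins at the uniformly chosen endpoints in $\Lambda_N$. By Lemma 2, we may replace each such $\tau_v$ by $m_v$. This is legitimate inside the expected logarithms: for a given number of factors their arguments are bounded away from zero and infinity, and the logarithms grow at most linearly in that number.

Let $\xi_N$ be the empirical law of the $|m_v|$. By the symmetry of $\theta$, (17) becomes
$$\Phi(\Lambda_{N+V})-\Phi(\Lambda_N)\ge V\big(\mathbb EP(\xi_N)-C/K\big)-o(1)\ge V(P_{\rm RS}-C/K)-o(1).$$

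By (a), there is $\epsilon>0$ such that $\Phi(\Lambda_N)\le N(P_{\rm RS}-\epsilon)$ for large $N$. Fix $K$ with $C/K<\epsilon/4$. The preceding argument gives $\delta>0$ such that, for all large multiples $N$ of $V$, either
$$\mathbb E[\langle R^4\rangle-\langle R^2\rangle^2]\ge\delta$$
or the increment (17) is at least $V(P_{\rm RS}-\epsilon/2)$. All increments are bounded below, and they sum to $\Phi$. The first alternative must therefore hold on a set of positive lower density. This proves (b). ∎

## 6. Conclusions

Frustrated short-cuts act on a lattice much as a random field does, although the system generates this field itself. For the nearest-neighbour antiferromagnet with symmetric bounded couplings, the limit of the Néel order parameter as $c\downarrow0$ is now determined at every positive temperature. It is zero for $d\le2$, and equals the pure value for $d\ge3$. The conclusion that [3] drew from two-dimensional simulations is thus specific to low dimension.

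For the same model in $d=2$, any density of short-cuts turns the whole ordered phase into a spin glass. Its free energy is not given by the replica-symmetric formula, even when that formula treats the lattice exactly. In $d=3,4$, such a phase appears just above the pure Néel point.

Several questions remain open. Theorem 1 does not cover zero temperature, or short-cuts taking only finitely many ferromagnetic values. For asymmetric couplings, Theorem 2 is proved only at low temperature. Theorem 3 does not determine the number of steps of replica symmetry breaking, and its overlap statement concerns a positive fraction of the volumes rather than all of them.
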